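# A lower bound for arbitrary step lengths in the Bunch–Parlett curvilinear search near nonisolated minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much a better step-length rule can improve the nonmonotone second-order Wolfe method when the descent pair is computed from the Bunch–Parlett decomposition with the Moré–Sorensen scaling. We consider zero-residual least-squares problems whose Jacobian has full row rank and whose solution manifold has curvature at most $\kappa$ along the computed directions. Near a solution, suitable monotone Wolfe steps multiply the objective by at most $(\kappa^2/(\kappa^2+4))^2+o(1)$. For large $\kappa$ we construct a quartic polynomial and an open set of starting points for which every choice of step lengths gives $f_k\ge(1-8/\kappa^2-O(\kappa^{-3}))^kf_0$, as long as the iterates stay in a fixed neighborhood of the solution. Wolfe runs with any fixed memory stay there forever if they start close enough. The two bounds agree to leading order, so in this local worst case neither memory nor foresight accelerates the method.

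**Keywords:** Nonmonotone line search; Negative curvature; Descent pair; Nonisolated minimizers; Lower bound

## 1. Introduction

We study second-order line search methods for

$$\min_{x\in R^n} f(x). \tag{1.1}$$

The gradient and Hessian of $f$ are denoted by $g$ and $H$, and a subscript $k$ on $f$, $g$ or $H$ means evaluation at $x_k$. The norm $\|\cdot\|$ is Euclidean, and $e_i$ is the $i$th coordinate vector.

Following McCormick [1], Moré and Sorensen [2] searched along the curve $x+\alpha^2s+\alpha d$, where $s$ is a modified Newton direction and $d$ is a direction of negative curvature. They obtained both directions from the Bunch–Parlett decomposition [3]. The nonmonotone technique of [4] was combined with this search in [5,6]. Han, Sun and Dang [7] proposed a nonmonotone Wolfe rule, designed to enlarge the set of acceptable steps and to retain the minimizer along the curve. They proved convergence to second-order stationary points, without a rate, and tested the rule with the Bunch–Parlett decomposition.

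For the Biggs EXP6 problem, Table 2 of [7] reports 35 indefinite Hessians in 36 gradient evaluations for the monotone rule, and 93 in 94 for the nonmonotone rule. We do not analyze that problem, but it suggests our question: *if negative curvature persists up to the solution, how fast can the best step lengths make the method?* Such persistence is typical near a curved manifold of minimizers [8].

Several methods converge superlinearly to such manifolds. They include cubic regularization [9–11], trust regions with truncated conjugate gradients [8], and a line search method based on MINRES [12]. The closest negative result is due to Rebjock and Boumal [8,11]. They showed that small negative eigenvalues can make an exact trust-region step leave a neighborhood of the minimizer. The difficulty of scaling $d$ against $s$ was discussed in [13]. These works leave open whether well-chosen step lengths repair the curvilinear search. For gradient descent, step lengths alone can give a large acceleration [14,15].

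Our main result, Theorem 4.6, is a lower bound for all step lengths at once, including those chosen with complete knowledge of $f$. It holds from an open set of starting points while the iterates stay near the solution, and it matches a general upper bound to leading order. We know of no earlier bound of this kind for curvilinear search. The examples are easy in other respects. The nonzero eigenvalues of the Hessian at the solution $x^*=0$ all equal 1, and $x_k+s_k$ is an exact global minimizer at every iteration.

Section 2 specifies the method. Section 3 proves the upper bound and shows that a shorter $d$ restores superlinear convergence. Section 4 proves the lower bound, and Section 5 gives an explicit example in six variables.

## 2. The descent pair and the step-length rule

The formulas for the descent pair are not written out in [7]. We use the construction of [2], in exact arithmetic and with a fixed floor on the modified pivots.

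The Bunch–Parlett decomposition is $H=WDW^T$. Here $W$ is a row permutation of a unit lower triangular matrix, and $D$ is block diagonal with blocks of order 1 or 2. We need two of its properties [3].

* If an entry of largest modulus in the current Schur complement lies on the diagonal, then a diagonal entry of largest modulus is taken as a $1\times1$ pivot.
* The entries of $W$ are bounded by an absolute constant. Hence $\|W\|$ and $\|W^{-1}\|$ are bounded in terms of $n$.

**Definition 2.1.** Fix $\epsilon_0\in(0,1]$ and $\theta>0$. Form $\bar D$ by replacing each eigenvalue $\lambda$ of $D$ by $\max\{|\lambda|,\epsilon_0\}$, and let $\mu=\max\{0,-\lambda_{\min}(D)\}$. If $\mu=0$, put $v=0$. Otherwise let $z$ be a unit eigenvector of $D$ for $-\mu$, supported on one diagonal block, and put $v=\pm W^{-T}z$ with $g^Tv\le0$. The descent pair is

$$s=-(W\bar DW^T)^{-1}g,\qquad d=\sigma v,\qquad \sigma=\mu^\theta. \tag{2.1}$$

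Ties may be broken arbitrarily.

The Moré–Sorensen scaling is $\theta=1/2$. On a compact set, $W\bar DW^T$ is bounded and uniformly positive definite. Also $d^THd=-\mu^{1+2\theta}$ and $\lambda_{\min}(H)\ge-\|W\|^2\mu$. Thus the pairs are acceptable in the sense of [7, Definition 2.3] for every $\theta>0$.

**Definition 2.2.** A *curvilinear sequence* is a sequence $x_{k+1}=x_k+\alpha_k^2s_k+\alpha_kd_k$ with the pairs (2.1) and arbitrary $\alpha_k>0$.

Put $\phi_k(\alpha)=f(x_k+\alpha^2s_k+\alpha d_k)$ and $f_{l(k)}=\max\{f_j:\max(0,k-M)\le j\le k\}$. The rule of [7] is

$$\phi_k(\alpha)\le f_{l(k)}+\tfrac12\rho\alpha^2\phi_k''(0), \tag{2.2}$$

$$\phi_k'(\alpha)\ge\delta\,[\phi_k'(0)+\alpha\phi_k''(0)]. \tag{2.3}$$

**Algorithm 2.3** ([7, Algorithm 2.5] with the pair (2.1)).

Step 0. Choose $x_0$, an integer $M\ge0$, $0<\rho<\delta<1$ and $\alpha_{\max}>1$. Put $k=0$.

Step 1. Stop if $g_k=0$ and $H_k$ is positive semidefinite. Otherwise compute (2.1).

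Step 2. Choose any $\alpha_k\in(0,\alpha_{\max})$ satisfying (2.2)–(2.3).

Step 3. Put $x_{k+1}=x_k+\alpha_k^2s_k+\alpha_kd_k$, increase $k$ by one, and return to Step 1.

## 3. Convergence analysis

**Assumption 3.1.** The following hold in a neighborhood of $x^*$.

1. $f=\frac12\|F\|^2$, where $F:R^n\to R^m$ is of class $C^3$, $F(x^*)=0$, and $J=F'$ has rank $m<n$.
2. The $m$ largest eigenvalues of $D$ are at least $\epsilon_0$.
3. $\|F''(x)[v,v]\|\le\kappa$ for the vectors $v$ of Definition 2.1.

Write $r=F(x)$, so that $H=J^TJ+O(\|r\|)$. By Ostrowski's theorem [16, Theorem 4.5.9], each ordered eigenvalue of $H$ equals that of $D$ times a number in $[\|W^{-1}\|^{-2},\|W\|^2]$. Hence, under condition 1, $m$ eigenvalues of $D$ are bounded below by a positive constant and the others are $O(\|r\|)$. So condition 2 holds whenever $\epsilon_0$ is small enough.

Condition 3 always holds for some $\kappa$, because $v$ is bounded. The number $\kappa$ measures curvature, since a curve $\gamma$ in $F^{-1}(0)$ satisfies $\|F''[\gamma',\gamma']\|^2=\gamma''^TH\gamma''$.

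**Lemma 3.2.** *Suppose that Assumption 3.1 holds and $\theta\ge1/2$. Put*

$$w=-F''(x)[v,v],\qquad c=r+\tfrac12\sigma^2w,\qquad \Delta=\|r\|^2+\sigma\|r\|+\sigma^3,$$

*and let $R(\alpha)=F(x+\alpha^2s+\alpha d)$ and $\phi=\frac12\|R\|^2$. Uniformly for $x$ near $x^*$ and $0\le\alpha\le1$,*

$$s=O(\|r\|),\qquad \mu=r^Tw+O(\|r\|^2), \tag{3.1}$$

$$R(\alpha)=r-\alpha^2c+O(\Delta),\qquad R'(\alpha)=-2\alpha c+O(\Delta), \tag{3.2}$$

$$\phi'(0)=O(\sigma\|r\|^2),\qquad \phi''(0)=-2r^Tc+O(\|r\|^3). \tag{3.3}$$

**Proof.** Let $\Pi$ be the spectral projector of $D$ for its $m$ largest eigenvalues. Then $\bar D^{-1}D=\Pi+O(\|r\|)$ and $D(I-\Pi)=O(\|r\|)$. With $\zeta=J^T(JJ^T)^{-1}r$ we have $g=J^TJ\zeta=H\zeta+O(\|r\|^2)$. Therefore

$$s=-W^{-T}\Pi W^T\zeta+O(\|r\|^2)=O(\|r\|),$$

$$H(\zeta+s)=WD(I-\Pi)W^T\zeta+O(\|r\|^2)=O(\|r\|^2).$$

It follows that $J^TJ(\zeta+s)=O(\|r\|^2)$. Since $J^T$ is uniformly injective, $Js=-r+O(\|r\|^2)$.

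If $\mu>0$, then $Hv=\mp\mu Wz=O(\|r\|)$, and the same argument gives $Jv=O(\|r\|)$. Thus $-\mu=v^THv=\|Jv\|^2-r^Tw$ proves (3.1). If $\mu=0$, then $v=0$ and $w=0$, and these estimates are trivial.

Taylor expansion of $F$ and $F'$ at $x$, with the estimates for $Js$ and $Jv$, gives (3.2). Finally, $\phi'(0)=\sigma r^TJv$, $\phi''(0)=2r^TJs-\sigma^2\mu$ and $\sigma^2=O(\|r\|)$ give (3.3). □

**Theorem 3.3.** *Suppose that Assumption 3.1 holds and $\rho<1/2$. Let $x_k$ be sufficiently near $x^*$, with $f_k>0$.*

1. *If $\theta=1/2$, some $\alpha_k\in(0,1]$ satisfies (2.2)–(2.3) for every $M\ge0$ and gives*
$$f_{k+1}\le\Big[\Big(\frac{\kappa^2}{\kappa^2+4}\Big)^2+O(f_k^{1/4})\Big]f_k. \tag{3.4}$$
2. *If $\theta>1/2$, then $\alpha_k=1$ satisfies (2.2)–(2.3) for every $M\ge0$ and gives $\|F(x_{k+1})\|=O(\|F(x_k)\|^{\min\{2\theta,2\}})$.*

*In both cases, if $x_0$ is close enough to $x^*$, these steps keep the iterates near $x^*$, and the iterates converge to a zero of $F$.*

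**Proof.** (1) Put $A=I+\frac12ww^T$, whose eigenvalues lie in $[1,1+\kappa^2/2]$. By (3.1), $c=Ar+O(\|r\|^2)$ and $\Delta=O(\|r\|^{3/2})$. Take the classical minimal residual step

$$\alpha_k^2=t_*=\frac{r^TAr}{\|Ar\|^2}\in\Big[\frac1{1+\kappa^2/2},\,1\Big].$$

It minimizes $\|r-tAr\|$. Comparison with $t=4/(\kappa^2+4)$ gives $\|r-t_*Ar\|\le\kappa^2\|r\|/(\kappa^2+4)$, and (3.4) follows from (3.2).

Since $r-t_*Ar$ is orthogonal to $Ar$, we have

$$\phi(\alpha_k)-\phi(0)=-\tfrac12t_*r^TAr+O(\|r\|^{5/2}),\qquad \phi'(\alpha_k)=O(\|r\|^{5/2}).$$

Also $\phi'(0)=O(\|r\|^{5/2})$ and $\phi''(0)=-2r^TAr+O(\|r\|^3)$. As $\rho<1/2$ and $r^TAr\ge\|r\|^2$, both tests hold for small $r$.

(2) Here $\sigma^2=O(\|r\|^{2\theta})$ and $\Delta=O(\sigma^2+\|r\|^2)$. Hence $R(1)=O(\|r\|^{\min\{2\theta,2\}})$ and $R'(1)=O(\|r\|)$. So $\phi(1)$, $\phi'(1)$ and $\phi'(0)$ are $o(\|r\|^2)$, while $\phi''(0)=-(2+o(1))\|r\|^2$. Both tests follow.

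In both cases $\|x_{k+1}-x_k\|=O(f_k^{1/4})$ and $f_k$ decreases geometrically. The total length of the steps is therefore $O(f_0^{1/4})$, and the last assertion follows by induction. □

The choice $\theta=1$ gives quadratic convergence. It corresponds to the scaling that Royer and Wright [17] use for global complexity bounds.

## 4. Lower bounds

From now on $0<\theta\le1/2$. Take $w_1,\dots,w_N\in R^m$ with $2\le\|w_j\|\le\kappa$. For $x=(u,y)\in R^m\times R^N$ define

$$F(u,y)=u-\frac12\sum_{j=1}^Ny_j^2w_j,\qquad f=\frac12\|F\|^2, \tag{4.1}$$

$$U=\Big\{x:\ \|y\|_\infty<\frac1{2\kappa},\ \ \|F(x)\|<\frac1{2\kappa}\Big\}.$$

For these quartic polynomials the iteration can be computed exactly.

**Lemma 4.1.** *Let $x\in U$ and $r=F(x)$. Then $s=(-r,0)$ and $\mu=\max\{0,\max_jr^Tw_j\}$. If $\mu>0$, then $v=\pm(y_jw_j,e_j)$ for some $j$ with $r^Tw_j=\mu$, and for every $\alpha>0$ the new residual is*

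$$\tilde r=r-tc,\qquad t=\alpha^2,\qquad c=r+\tfrac12\sigma^2w_j,\qquad \sigma^2\ge\mu. \tag{4.2}$$

*The step changes $y$ by at most $(\|r\|+\|\tilde r\|)^{1/2}$. Moreover, Assumption 3.1 holds at $x^*=0$ with the same $\kappa$.*

**Proof.** Let $B$ have columns $y_jw_j$, and let $E=\operatorname{diag}(-r^Tw_j)$. Then

$$H=\begin{pmatrix}I&-B\\-B^T&B^TB+E\end{pmatrix}=W\begin{pmatrix}I&0\\0&E\end{pmatrix}W^T,\qquad W=\begin{pmatrix}I&0\\-B^T&I\end{pmatrix}. \tag{4.3}$$

After some of the $u$ variables are eliminated, the Schur complement has the same form as $H$, with the corresponding rows of $B$ deleted. In $U$, the columns of $B$ have norm below $1/2$ and $\|E\|<1/2$. So every entry other than the unit diagonal entries has modulus below $3/4$. The Bunch–Parlett method therefore eliminates all the $u$ variables first and is left with the diagonal matrix $E$. Up to the order of the pivots, it returns (4.3).

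This gives the formula for $\mu$. Since $g=W(r,0)$, solving with $W^T$ gives $s$ and $v$. Substituting $u-\alpha^2r\pm\alpha\sigma y_jw_j$ and $y\pm\alpha\sigma e_j$ into (4.1) gives $\tilde r=r-tc$. Also $\sigma^2=\mu^{2\theta}\ge\mu$ because $\mu<1$.

Since $r^Tw_j>0$, we have $\|\tilde r-r\|\ge\frac12\alpha^2\sigma^2\|w_j\|\ge(\alpha\sigma)^2$, which bounds the change in $y$. Finally, the $m$ largest pivots equal 1 and $F''[v,v]=-w_j$. □

In particular $F(x+s)=0$, so any delay is caused by $d$.

**Definition 4.2.** A set $\mathcal K\subset R^m\setminus\{0\}$ is a *trap* if, for every $x\in U$ with $r\in\mathcal K$, every way of breaking ties and every $\alpha>0$,

$$\mu\ge\|r\|,\qquad \tilde r\in\mathcal K,\qquad \|\tilde r\|\ge\|r\|/5.$$

**Lemma 4.3.** *Let $\mathcal K$ be a trap. Let $x_0=(u,y)\in U$ satisfy $F(x_0)\in\mathcal K$ and $\|y\|_\infty<1/(4\kappa)$, and put $k_0=(4\kappa)^{-1}(8f_0)^{-1/4}$.*

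1. *If $k\le k_0$ and a curvilinear sequence has $f_j\le f_0$ for all $j\le k$, then $x_0,\dots,x_k\in U$.*
2. *If $f_0$ is below a threshold depending only on $\kappa,M,\rho,\delta$, then Algorithm 2.3 is well defined, and all its runs stay in $U$.*

**Proof.** By Lemma 4.1, a step from a point of $U$ changes $y$ by at most $(8\max\{f_j,f_{j+1}\})^{1/4}$. Induction gives part 1.

For part 2, suppose that $x_0,\dots,x_k\in U$. Their residuals lie in $\mathcal K$, so $f_{l(k)}\le25^Mf_k$. By (4.2),

$$\phi_k(\alpha)=\tfrac12\|r-tc\|^2,\qquad \phi_k'(0)=0,\qquad \phi_k''(0)=-2r^Tc.$$

Put $t_*=r^Tc/\|c\|^2\le1$. Condition (2.3) is equivalent to $t\ge(1-\delta)t_*$. The value $t=(1-\delta)t_*$ decreases $f$ by $\frac12(1+\delta)t\,r^Tc\ge\rho t\,r^Tc$. Thus Step 2 is feasible.

From $\mu\ge\|r\|$ we obtain $r^Tc\ge\|r\|(\|r\|+\frac12\sigma^2)\ge\|r\|\|c\|/\kappa$. Hence every accepted step satisfies

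$$f_{k+1}\le f_{l(k)}-2\rho(1-\delta)\kappa^{-2}f_k\le\beta f_{l(k)},\qquad \beta=1-2\rho(1-\delta)\kappa^{-2}25^{-M}.$$

It follows that $f_j\le\beta^{j/(M+1)}f_0$ for $j\le k+1$. The total change in $y$ is at most $(8f_0)^{1/4}\sum_{j\ge0}\beta^{j/(4M+4)}$, which is below $1/(4\kappa)$ for small $f_0$. Then $x_{k+1}\in U$. □

We now choose the vectors $w_j$. The recursion (4.2) resembles matching pursuit [18] and the Frank–Wolfe method. As in the simplex lower bound for the latter [19], each step will mainly add one coordinate vector. That argument is limited to fewer steps than the dimension. We remove this limit by constructing a nonconvex cone that no step can leave.

Let $b=\kappa/\sqrt2-1\ge16$, $m=\lceil b^4\rceil$ and $\eta=1/(4m)$. Let $\mathcal P$ be a finite set of unit vectors such that every unit vector of $R^m$ is within distance $\eta$ of $\mathcal P$. The vectors $w_j$ are

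$$\sqrt2\,(p-be_i),\qquad p\in\mathcal P,\quad 1\le i\le m. \tag{4.4}$$

Their norms lie in $[2,\kappa]$. Write $r^+$ and $r^-$ for the componentwise positive and negative parts of $r$, and put

$$\psi(r)=\frac4b\|r^+\|-\|r^-\|,\qquad \mathcal K=\{r\ne0:\psi(r)\ge0\},\qquad \Phi(r)=\|r\|^2-5\|r^-\|^2.$$

On $\mathcal K$ we have

$$(1-80/b^2)\|r\|^2\le\Phi(r)\le\|r\|^2. \tag{4.5}$$

Let $r\in\mathcal K$. The selected pair $(p,i)$ maximizes $\nu=r^T(p-be_i)$. The estimate (4.7) below shows that $\nu>0$. Thus $\mu=\sqrt2\,\nu$, and (4.2) becomes

$$\tilde r=(1-t)r-\tau(p-be_i),\qquad t>0,\quad \tau\ge t\nu, \tag{4.6}$$

where $\tau=t\sigma^2/\sqrt2$. Relation (4.6) is preserved when $r,\tilde r,\tau,\nu$ are divided by $\|r\|$. We may therefore assume $\|r\|=1$ in analyzing it.

By the selection rule, $p$ is a point of $\mathcal P$ nearest to $r$, and $r_i$ is a smallest component of $r$. Hence $\|r-p\|\le\eta$ and $r_i\le m^{-1/2}\le b^{-2}$. Put

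$$a=\|r^-\|,\qquad \omega=\max\{0,-r_i\},\qquad \xi=b\omega.$$

Then $a/\sqrt m\le\omega\le a\le4/b$, and

$$0\le\xi\le4,\qquad \tfrac78\le1+\xi-\tfrac2b\le\nu\le1+\xi\le5. \tag{4.7}$$

Finally, put $\gamma=1-t-\tau$ and $h=\gamma r+\tau be_i$. By (4.6) and (4.7),

$$\|\tilde r-h\|\le\tau\eta,\qquad t+\tau\le3\tau. \tag{4.8}$$

**Lemma 4.4.** *If $r\in\mathcal K$ and $\tilde r$ satisfies (4.6), then $\tilde r\in\mathcal K$.*

**Proof.** We show that $\psi(h)\ge\tau/m$.

*Case 1: $\gamma<0$.* By (4.8), $|\gamma|\le3\tau$. Hence $\|h^-\|\le3\tau$ and $\|h^+\|\ge h_i\ge(b-3)\tau$. So $\psi(h)\ge(1-12/b)\tau\ge\tau/4$.

*Case 2: $\gamma\ge0$ and $\tau b\le\gamma\omega$.* Here $a>0$ and $h^+=\gamma r^+$. Also

$$\|h^-\|^2=\gamma^2a^2-2\gamma\omega\tau b+\tau^2b^2\le\gamma^2a^2-\gamma\omega\tau b\le\Big(\gamma a-\frac{\omega\tau b}{2a}\Big)^2.$$

The last bracket is nonnegative, since $\omega\tau b\le\gamma a^2$. Therefore $\psi(h)\ge\gamma\psi(r)+\tau b/(2\sqrt m)\ge\tau/m$.

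*Case 3: $\gamma\ge0$ and $\tau b>\gamma\omega$.* Now $h_i>0$ and $\|h^+\|\ge\gamma\|r^+\|$, so

$$\|h^-\|=\gamma\sqrt{a^2-\omega^2}\le\Big(1-\frac1{2m}\Big)\gamma a\le\Big(1-\frac1{2m}\Big)\frac4b\|h^+\|.$$

Thus $\psi(h)\ge2\|h^+\|/(mb)$. Adding the inequalities $\|h^+\|\ge\gamma\|r^+\|\ge\gamma\omega$ and $\|h^+\|\ge h_i\ge\tau b-\gamma\omega$ gives $\|h^+\|\ge\tau b/2$. Hence $\psi(h)\ge\tau/m$.

The function $\psi$ is Lipschitz with constant 2. By (4.8), $\psi(\tilde r)\ge\tau/m-2\tau\eta>0$ in every case. □

A long step can create negative components, and these allow a larger decrease later. The second term of $\Phi$ charges for that decrease in advance.

**Lemma 4.5.** *If $r\in\mathcal K$ and $\tilde r$ satisfies (4.6), then*

$$\Phi(\tilde r)\ge\big(1-4b^{-2}-O(b^{-3})\big)\Phi(r),$$

*with an absolute implied constant.*

**Proof.** Put $T=b^2\tau$. Expand the square in (4.6), and use $t\le\tau/\nu$ and $\|p-be_i\|\ge b-1$. This gives

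$$b^2(\|\tilde r\|^2-1)\ge(1-1/b)^2T^2-2T(\nu+1/\nu). \tag{4.9}$$

Suppose first that $T\ge30$. Since $\nu+1/\nu\le5.2$, the right side exceeds 160. By Lemma 4.4 and (4.5),

$$\Phi(\tilde r)\ge(1-80/b^2)(1+160/b^2)\ge1\ge\Phi(r).$$

Now suppose that $T<30$. Then $0<\gamma<1$ by (4.8), so

$$\|h^-\|^2\le a^2-\omega^2+\max\{0,\omega-\tau b\}^2.$$

Also $\|\tilde r^-\|^2\le\|h^-\|^2+3\tau\eta$. Put $\lambda=\xi^2/(1+\xi)\le\min\{\xi,\xi^2\}$. By (4.7), $\nu+1/\nu=2+\lambda+O(1/b)$. Combining these estimates with (4.9), we obtain

$$b^2\big(\Phi(\tilde r)-\Phi(r)\big)\ge G-O(1/b),$$

$$G=T^2-2T(2+\lambda)+5\big(\xi^2-\max\{0,\xi-T\}^2\big).$$

If $T\le\xi$, the last term equals $5T(2\xi-T)\ge5T\xi\ge2T\lambda$. Thus $G\ge T^2-4T\ge-4$. If $T>\xi$, then

$$G\ge-(2+\lambda)^2+5\xi^2=-4+(5\xi^2-4\lambda-\lambda^2)\ge-4.$$

Hence $\Phi(\tilde r)\ge\Phi(r)-4b^{-2}-O(b^{-3})$. Since $\Phi(r)\ge1-80/b^2$, the lemma follows. □

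**Theorem 4.6.** *There are absolute constants $\kappa_0$ and $C$ with the following property. Let $\kappa\ge\kappa_0$ and $0<\theta\le1/2$, and let $f$ be the quartic defined by (4.1) and (4.4). Let $x_0=(u,y)\in U$ have $\|y\|_\infty<1/(4\kappa)$ and all components of $F(x_0)$ positive. Then*

$$f_k\ge\Big(1-\frac8{\kappa^2}-\frac C{\kappa^3}\Big)^kf_0 \tag{4.10}$$

*holds in each of the following cases:*

1. *for every curvilinear sequence, whenever $x_0,\dots,x_{k-1}\in U$;*
2. *for every curvilinear sequence with $f_j\le f_0$ for $j\le k$, whenever $k\le(4\kappa)^{-1}(8f_0)^{-1/4}$;*
3. *for every run of Algorithm 2.3 and all $k$, provided that $f_0$ is below a threshold depending only on $\kappa,M,\rho,\delta$.*

**Proof.** Since $4b^{-2}=8\kappa^{-2}+O(\kappa^{-3})$, Lemma 4.5 holds with the factor $q=1-8/\kappa^2-C/\kappa^3$ for a suitable $C$. Choose $\kappa_0$ so that $b\ge16$ and $q\ge1/2$.

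We have $F(x_0)\in\mathcal K$ and $\Phi(F(x_0))=2f_0$. In case 1, Lemmas 4.4 and 4.5 give

$$2f_k\ge\Phi(F(x_k))\ge q^k\Phi(F(x_0))=2q^kf_0.$$

Moreover, for $r\in\mathcal K$ we have $\mu\ge\frac78\sqrt2\,\|r\|\ge\|r\|$ and $\|\tilde r\|^2\ge q(1-80/b^2)\|r\|^2\ge\|r\|^2/25$. So $\mathcal K$ is a trap, and Lemma 4.3 reduces cases 2 and 3 to case 1. □

**Corollary 4.7.** *Let $\theta=1/2$, $\kappa\ge\kappa_0$ and $0<\varepsilon<1$.*

1. *For every problem satisfying Assumption 3.1 and every $x_0$ sufficiently near $x^*$, some run of Algorithm 2.3 with $M=0$ and $\rho<1/2$ reaches $f_k\le\varepsilon f_0$ within $\lceil\frac18(\kappa^2+4)\ln(1/\varepsilon)\rceil$ iterations.*
2. *For the problem of Theorem 4.6, and all of its starting points sufficiently near 0 (depending on $\kappa$ and $\varepsilon$), every curvilinear sequence in the level set $\{f\le f_0\}$ needs at least $(\frac18\kappa^2-O(\kappa))\ln(1/\varepsilon)$ iterations to do so.*

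**Proof.** Part 1 follows from (3.4) and $2\ln(1+4/\kappa^2)>8/(\kappa^2+4)$. Part 2 follows from case 2 of Theorem 4.6, whose range of $k$ grows without bound as $x_0\to0$. □

**Remark 4.8.** Theorem 3.7 of [7] assumes a compact level set and finitely many critical points. These assumptions do not improve the count in Corollary 4.7(2).

To see this, fix $\varepsilon$ and $x_0$. Let $\chi\ge0$ be smooth, convex and coercive, and vanish on $[-1,1]$. Let $\pi\ge0$ be smooth, with $\pi(0)>0$ and $\pi=0$ on $[2\varepsilon f_0,\infty)$. Define

$$\hat f=f+\sum_j\chi(y_j)+\pi(\|F\|^2)\|y\|^2.$$

The level sets of $\hat f$ are compact. In the coordinates $(r,y)$, its critical points satisfy

$$\chi'(y_j)+2\pi y_j=0,\qquad (1+2\pi'\|y\|^2)r=0.$$

Where $\pi>0$, these equations force $y=0$ and $r=0$. Where $\pi=0$, we have $\pi'=0$, hence $r=0$, which contradicts $\pi(0)>0$. So the origin is the only critical point, and it is a nondegenerate minimizer.

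Now $\hat f\ge f$ everywhere, and $\hat f=f$ on $U\cap\{f>\varepsilon f_0\}$. The lower bound on the number of iterations therefore holds for $\hat f$ as well.

## 5. An explicit example

The dimension in Theorem 4.6 is independent of $k$ and $\varepsilon$, but it is large. A standard choice of $\mathcal P$ gives $n=\exp(O(\kappa^4\ln\kappa))$. If the sharp constant is not required, six variables suffice. Consider

$$f=\tfrac12\big(u_1-y_1^2-y_2^2+11y_3^2+11y_4^2\big)^2+\tfrac12\big(u_2-3y_1^2+3y_2^2-11y_3^2+11y_4^2\big)^2. \tag{5.1}$$

This is (4.1) with the vectors $(2,\pm6)$ and $(-22,\pm22)$, and we may take $\kappa=32$.

**Theorem 5.1.** *For (5.1) and $0<\theta\le1/2$, the set $\mathcal K=\{r\ne0:2r_1+|r_2|\ge0\}$ is a trap. Hence, if $F(x_0)\in\mathcal K$, every curvilinear sequence satisfies $f_{k+1}\ge f_k/25$ whenever $x_0,\dots,x_k\in U$. For Algorithm 2.3 this holds for all $k$ if, in addition, $x_0$ is sufficiently near 0 (depending on $M,\rho,\delta$).*

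**Proof.** By symmetry, assume that $r_2\ge0$ and that the selected vector $w$ has a positive second component. Then either $w=(2,6)$ and $r$ lies in the cone generated by $(1,0)$ and $(2,3)$, or $w=(-22,22)$ and $r$ lies in the cone generated by $(2,3)$ and $(-1,2)$. Table 1 lists the values on these generators.

**Table 1.** Values on the generating rays.

| $w$ | $r$ | $r^Tw$ | $\det(r,w)$ |
|---|---|---|---|
| $(2,6)$ | $(1,0)$ | 2 | 6 |
| $(2,6)$ | $(2,3)$ | 22 | 6 |
| $(-22,22)$ | $(2,3)$ | 22 | 110 |
| $(-22,22)$ | $(-1,2)$ | 66 | 22 |

Each row satisfies

$$r^Tw\ge2\|r\|,\qquad \det(r,w)\ge\tfrac15(1+\|w\|)\|r\|. \tag{5.2}$$

By the triangle inequality, (5.2) holds throughout both cones. Thus $\sigma^2\ge\mu\ge2\|r\|$ and $\|c\|\le\frac12\sigma^2(1+\|w\|)$. For every $t$,

$$\|r-tc\|\ge\frac{\det(r,c)}{\|c\|}\ge\frac{\det(r,w)}{1+\|w\|}\ge\frac{\|r\|}5.$$

It remains to prove invariance. The set $\mathcal K$ consists of the vectors with polar angle in $[-\vartheta_*,\vartheta_*]$, where $\vartheta_*=\pi-\arctan2$. Let $\vartheta_r$ and $\vartheta_c$ be the polar angles of $r$ and $c$. By (5.2), $0\le\vartheta_r<\vartheta_c\le3\pi/4$.

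Both choices of $w$ have $(-2,1)^Tw\ge2$, and $\mu\ge2r_1+6r_2$. Therefore

$$c_2-2c_1\ge r_2-2r_1+\mu\ge0,$$

so $\vartheta_c\ge\arctan2$. For $t>0$, the polar angle of $r-tc$ lies in $(\vartheta_c-\pi,\vartheta_r)\subset[-\vartheta_*,\vartheta_*]$. Hence $\mathcal K$ is a trap. The last assertion follows from Lemma 4.3. □

## 6. Conclusions

For the Bunch–Parlett pair with the Moré–Sorensen scaling, and for problems satisfying Assumption 3.1, the best worst-case local reduction factor obtainable by choosing step lengths is $1-8/\kappa^2+O(\kappa^{-3})$. Suitable monotone Wolfe steps already attain it. A larger acceptable interval, a longer memory or a different acceptance test cannot improve its leading term. Changing the scaling of $d$ can: unit steps converge superlinearly for every $\theta>1/2$.

The lower bounds are local, and they use the fact that $z$ belongs to a single block of $D$. We have not proved them when $d$ is an eigenvector of $H$ itself or combines several blocks. It also remains open whether a number of variables polynomial in $\kappa$ suffices for the sharp constant.
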